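# Minimax Evaluation of Instrument Policies from Adaptive Indirect Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing instruments for an indirect experiment requires predicting, from logged data, the mean squared error that an estimator would have under a new policy. Chandak et al. (2024) bound the error of a rejection sampling procedure for this task when the log is i.i.d. We determine the minimax rate for black-box estimators, up to universal constants, for logs collected by any batched adaptive design. In the i.i.d. parametric case, the usable subsample size grows from $o(\sqrt n)$ to $o(n)$. Adaptivity does not change the worst-case rate, but small batches combined with many instruments add an unavoidable term. We also show that first-order stability of the estimator does not permit evaluation at sample sizes beyond that of the log, whereas second-order stability does, at the parametric rate.

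## 1 Introduction

A clinic can remind patients to exercise and a platform can offer discounted memberships, but neither can dictate the response. Such encouragements act as instruments, and their allocation determines how precisely a treatment effect is estimated. An experimenter who has already collected some data would like to use it to compare candidate allocations.

Chandak, Shankar, Syrgkanis and Brunskill (2024) make this comparison by rejection sampling. They simulate data sets of size $k$ under a candidate policy, refit the estimator on each, and compare each refit with the fit on all $n$ logged samples. Their consistency theorem has two limitations. It assumes an i.i.d. log, although their algorithm collects data adaptively. It also requires $k=o(\sqrt n)$ for a parametric estimator, although the sample size of interest is the final budget, which exceeds $n$. We make two contributions.

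**1. The minimax rate for black-box estimators.** We sharpen their bound, extend it to adaptive logs and unbounded importance ratios, and prove a matching lower bound. The main tools are a version of Hoeffding's inequality for U-statistics that holds under adaptive data collection, and a second-order analysis of the error caused by not observing the true effect.

**2. Evaluation at the full budget.** The lower bound rules out black-box evaluation once $k$ reaches the effective size of the log, even for estimators that are stable under replacement of one sample. Stability under replacement of two samples removes this barrier.

The theorem of Chandak et al. is the closest result, and we know of no later improvement of it. Appendix A discusses other work and the origins of our tools.

## 2 Background and Problem Setup

A sample $S=(X,Z,A,Y)$ in a standard Borel space $\mathcal S$ consists of covariates, an instrument, a treatment and an outcome. It satisfies $Y=f_0(X,A)+U$ with $\mathbb E[U\mid X,Z]=0$, where $U$ may be correlated with $A$.

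There are $d$ instruments. If $d=\infty$, policies are densities with respect to a fixed $\sigma$-finite measure. Write $\pi(s)=\pi(z\mid x)$. A sample collected under $\pi$ has law $P_\pi=\pi\mu$, where the unknown measure $\mu$ does not depend on $\pi$. If $d<\infty$, then $\pi\le1$ and $\mu(\mathcal S)=d$.

The log $D$ consists of $J$ batches of size $b$, so $n=Jb$. Given the history $\mathcal F_{j-1}$, batch $j$ is i.i.d. from $P_{\pi_j}$. The recorded policy $\pi_j$ may depend arbitrarily on that history. Thus $b=1$ is a fully sequential experiment and $b=n$ is an i.i.d. log.

Let $F$ be a symmetric estimator that maps $k$ samples to a prediction function. Let $\hat f$ be any *pilot* estimate of $f_0$ computed from $D$.

**Assumption 1.** The functions $f_0$, $\hat f$ and all outputs of $F$ take values in $[-\frac12,\frac12]$.

Chandak et al. also use bounded predictions. Let $\|\cdot\|$ be the $L^2$ norm under a fixed evaluation law of $(X,A)$. Let $\|\cdot\|_M$ be its empirical version on $M$ independent held-out points.

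**Problem Statement:** For a target policy $\pi$, estimate
$$L=\mathbb E_\pi\|F-f_0\|^2,$$
where $\mathbb E_\pi$ is over $k$ i.i.d. samples from $P_\pi$. The relevant scales are
$$\alpha=(\mathbb E_\pi\|F-f_0\|^4)^{1/2},\qquad \beta=\|\mathbb E_\pi F-f_0\|^2,\qquad \alpha_0=(\mathbb E\|\hat f-f_0\|^4)^{1/2}.$$
They satisfy $\beta\le L\le\alpha\le1$ and $\alpha_0\le 1$. Here $\alpha$ and $\alpha_0$ play the roles of $\alpha(k)$ and $\alpha(n)$ in Chandak et al. For an i.i.d. log with importance ratios at most $\rho_{\max}$ and $B$ refits, their theorem bounds variance plus squared bias by a constant times
$$\alpha^2\Big(\frac{k\rho_{\max}}n+\frac1B\Big)+\alpha_0+\frac1M. \tag{1}$$

We require overlap only in aggregate. Fix $m\in[1,n]$ and $\Delta\in[0,1]$ in advance, put $\Lambda=b\sum_j\pi_j$, and define the *coverage event*
$$\mathcal C=\Big\{\int(\pi-\Lambda/m)_+\,d\mu\le\Delta\Big\}.$$
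The setting of (1) has $m=n/\rho_{\max}$ and $\Delta=0$. Taking $\Delta>0$ allows unbounded ratios. Finally, set
$$\kappa=\frac km,\qquad d_*=\min\Big(d,\frac mb\Big),\qquad \psi=\mathbb E(\mathrm{Poi}(\kappa b)-b)_+,\qquad \delta=\min\{1,\ k\Delta+d_*\psi\}.$$
The symbols $\lesssim$, $\gtrsim$, $c$ and $C$ involve only universal constants.

## 3 Approach

Three difficulties stand between (1) and an optimal guarantee.

- **Challenge 1:** The pilot depends on the same data as the refits. Bounding its effect separately gives the term $\alpha_0$ in (1), which can be much larger than $L^2$.
- **Challenge 2:** Rejection against the average logging policy can be biased under adaptivity. Take continuous covariates, two instruments and two batches, with $\pi$ and $\pi_1$ uniform. Let $\pi_2$ be uniform except at the covariates of treated first-batch units, where it repeats their instrument. Those units are accepted at $2/3$ of the rate of all others, for every $n$.
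- **Challenge 3:** Subsampling cannot produce a data set larger than the log.

The first calls for a sharper analysis (Lemma 4). The other two call for different procedures.

### 3.1 Clocked Rejection Sampling for Distribution Correction

The sampler tracks how much target intensity remains to be supplied. Start with $R_0=k\pi$, and for $j=1,\dots,J$ do the following.

1. Independently of everything else, draw the first $b$ arrival times of a unit-rate Poisson process. Assign them in uniformly random order to the samples of batch $j$. Call the largest $\Gamma_j$, and put $T_j=\min(\Gamma_j,2\kappa b)$.
2. Keep a sample $S$ with time $\tau$ if $\tau\le2\kappa b$ and $\tau\pi_j(S)\le R_{j-1}(S)$.
3. Set $R_j=(R_{j-1}-T_j\pi_j)_+$.

Let $\xi$ be the collection of kept samples. The procedure evaluates policies only at logged points and does not use $\mu$.

### 3.2 Trimmed Averaging of Refits

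Let $p=\Pr(\mathrm{Poi}(k)\ge k)$. Then $p\ge\frac12$, because this distribution has median $k$ (Choi, 1994). If $|\xi|<k$, put $v=0$. Otherwise fit $F$ on a uniformly random $k$-subset of $\xi$, and put $v=\|F-\hat f\|_M^2/p$. In both cases $v\in[0,2]$.

Repeat the whole procedure $B$ times on the same log, and let $\mathsf A$ denote the average over replicates. For $B=\infty$, this is the expectation over the sampler's randomness. Define
$$\mathrm{Trim}_\varepsilon(v)=\sup_{t\ge0}\{\mathsf A[v\wedge t]-\varepsilon t\}=\int_0^{(1-\varepsilon)_+}q_v(y)\,dy, \tag{2}$$
where $q_v$ is the quantile function of $v$ under $\mathsf A$. Both expressions equal $\int_0^\infty(\mathsf A[1\{v>t\}]-\varepsilon)_+\,dt$.

Our estimate is $\hat L_\varepsilon=\mathrm{Trim}_\varepsilon(v)$ if $\kappa\le1/32$, and $\hat L_\varepsilon=0$ otherwise.

### 3.3 Weighted Bootstrap for the Full Budget

Let $\pi_{(t)}$ be the policy that generated sample $S_t$. Put
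$$w_t=\min\Big\{\pi_{(t)},\ m\pi-\sum_{i<t}w_i\Big\},\qquad r_t=\frac{w_t(S_t)}{\pi_{(t)}(S_t)}\in[0,1].$$
Let $\hat P$ give $S_t$ mass proportional to $r_t$. Define $\hat L^{\rm boot}$ as the variance $\mathbb E\|F-\mathbb EF\|^2$ under $k$ i.i.d. draws from $\hat P$, or as zero if all $r_t$ vanish. Here $k$ may exceed $n$.

This estimate relies on stability. For a data set $E$ of size $k$, let $E^1$, $E^2$ and $E^{12}$ result from replacing its first sample, its second sample, or both. The conditions, for all data sets and all replacements, are
$$\|F(E)-F(E^1)\|\le\sigma/k, \tag{S1}$$
$$\|F(E)-F(E^1)-F(E^2)+F(E^{12})\|\le\sigma/k^2. \tag{S2}$$

## 4 Theory

We summarize the guarantees here. Formal statements and proofs are in the appendices.

**Property 1 (Informal; Theorem 1).** *For any adaptive log with coverage, and for large $B$, the mean squared error of $\hat L_\delta$ is at most a constant times*
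$$\alpha^2\kappa+\min(\alpha^2\delta,\delta^2)+\beta\alpha_0+\alpha_0^2+\frac{\alpha+\alpha_0}M.$$

For an i.i.d. log with $\Delta=0$, the second term is absorbed by the first. Relative to (1), the pilot term falls from $\alpha_0$ to $\beta\alpha_0+\alpha_0^2$, and the held-out term gains a factor $\alpha+\alpha_0$.

Suppose $L\asymp\alpha\asymp1/k$, $\alpha_0\asymp1/m$ and $M=B=\infty$. For $k\le m$, the bound on the relative squared error then improves from $k^2/m$ to $k/m$. Corollary 1 gives the same improvement for the original rejection sampling estimate.

**Property 2 (Informal; Theorem 2).** *For $\alpha_0\le\beta\le\alpha\le1/4$, this rate, capped at $\alpha^2$, is minimax optimal jointly in all parameters. The lower bound uses non-adaptive designs.*

The choice $\beta=\alpha$ corresponds to making no assumption on bias, as in (1).

For $\Delta=0$, $\kappa\le1/32$ and fixed $b$, the quantity $\delta$ has order $\min(1,d_*\kappa^{b+1})$. It is at most $\kappa$ once $b\ge\log\min(d,m)$. Thus batches of logarithmic size recover the i.i.d. rate.

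The rate $\alpha^2k/m$ can be attained even when the log is much less informative than $m$ on-policy samples. With $b=1$ and $d=\sqrt m$, the sampling error has this order for all $k\le\sqrt m$. Yet no procedure has worst-case squared error $o(\alpha^2)$ once $k\gtrsim m^{3/4}$.

**Property 3 (Informal; Theorem 3).** *With slightly more trimming, minimizing the estimate over a finite class $\Pi$ selects a policy whose excess risk is of order $\alpha\sqrt{\delta+\kappa\log(|\Pi|/\gamma)}$ plus pilot terms, with probability $1-\gamma$.*

The corresponding corollary of Chandak et al. compares two policies, and its bound scales as $1/\gamma$.

**Property 4 (Informal; Theorems 2 and 4).** *Consider unbiased estimators, and measure error relative to their natural scale $\sigma^2/k$. Under (S1) alone, the worst-case relative squared error is at least of order $\min(1,k/m)$. Under (S1), (S2) and $\Delta=0$, it is of order $1/m$ for every $k\ge\sqrt m$, whatever the batch size and the number of instruments.*

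## 5 Conclusion

We have identified the worst-case cost of evaluating a black-box estimator from an adaptive indirect experiment. We have also given a stability condition under which the final budget can be evaluated directly. The results are theoretical, and the lower bounds concern worst-case estimators and designs. Choosing $m$ from the data and proving convergence of gradient search over policies are left open.

# Appendix

## A Further Discussion of Related Work

Oprescu et al. (2025) obtain an efficient adaptive design for the average treatment effect with a binary instrument. Zhan et al. (2021) evaluate a policy's mean reward from adaptive logs. Our target is the risk of an arbitrary estimator, which depends on $k$ samples jointly and on an unobserved truth.

Replaying an algorithm on logged data is studied by Li et al. (2011), Dudík et al. (2012) and Mandel et al. (2016). Luo and Barber (2024) show that black-box tests of algorithm risk need many more samples than the training size, and that stability generally does not remove this need. Part I of our lower bound is an off-policy estimation counterpart, in which the evaluator knows the estimator completely.

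The sampler adapts the soft local times of Popov and Teixeira (2015). We add the cap $2\kappa b$ on each batch's clock, which makes Lemma 3 possible. That lemma is an adaptive analogue of the exponential bound of Hoeffding (1963), and its one-batch step is a form of the inequality of Finner (1992).

Garg et al. (2023) observe that Poissonization removes heterogeneity between data sources, and that one sample per source hides collisions. Our batch lower bound combines this obstruction with the random polynomials of Joffe (1974).

Trimming against contamination and heavy tails is classical; see Lugosi and Mendelson (2021). Section 3.3 applies the bootstrap of Efron (1979), with weights capped by the remaining target mass in the manner of Harsha et al. (2007).

## B Guarantees for the Sampler

Assume $\kappa\le1/32$ throughout this section. Let $\xi_j$ be the samples kept from the first $j$ batches. Let $\mathcal G_j$ be generated by $\mathcal F_j$ and the times assigned in those batches.

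For the analysis only, given $\mathcal G_J$, draw a Poisson process $\zeta$ with intensity $R_J\mu$. Put $\eta=\xi+\zeta$.

**Lemma 1 (Completion).** *Given $\mathcal G_j$, the process $\eta-\xi_j$ is Poisson with intensity $R_j\mu$. In particular, $\eta$ is Poisson with intensity $kP_\pi$.*

*Proof.* Fix a measurable $u:\mathcal S\to[0,1]$ and condition on $\mathcal G_{j-1}$. Sorted by time, batch $j$ is distributed as the first $b$ points of a Poisson process with intensity $d\tau\otimes\pi_j\mu$. For this process, define
$$N_t=\exp\Big(\int(1-u)\min(t\pi_j,R_{j-1})\,d\mu\Big)\prod_{(\tau,s):\ \tau\le t,\ \tau\pi_j(s)\le R_{j-1}(s)}u(s).$$
By independent increments and the Poisson generating functional, $N_t$ is a right-continuous martingale with mean one. Since $T_j$ is a bounded stopping time, $\mathbb EN_{T_j}=1$.

The product in $N_{T_j}$ runs over exactly the kept samples, and $\min(T_j\pi_j,R_{j-1})=R_{j-1}-R_j$. Hence
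$$\mathbb E\Big[e^{-\int(1-u)R_j\,d\mu}\prod_{s\in\xi_j-\xi_{j-1}}u(s)\ \Big|\ \mathcal G_{j-1}\Big]=e^{-\int(1-u)R_{j-1}\,d\mu}.$$
Backward induction from $j=J$ gives $\mathbb E[\prod_{s\in\eta-\xi_j}u(s)\mid\mathcal G_j]=e^{-\int(1-u)R_j\,d\mu}$, which identifies the law. ∎

**Lemma 2 (Shortfall).** *On $\mathcal C$, we have $\Pr(\eta\ne\xi\mid D)\le\delta$. Moreover,*
$$\psi\le\kappa(e\kappa)^b,\qquad \psi\le(1-\kappa)^{-2}\Pr(\mathrm{Poi}(\kappa b)=b+1). \tag{3}$$

*Proof.* The variables $O_j=\kappa b-T_j$ are i.i.d. and independent of $D$. Counting the arrivals in $(\Gamma_j,\kappa b]$ shows that $\mathbb E(O_j)_+=\mathbb E(\kappa b-\Gamma_j)_+=\psi$.

Call $j$ *short* if $\Gamma_j<2\kappa b$. By Markov's inequality for the number of arrivals, this has probability at most $2\kappa\le1/16$. Always $O_j\le\kappa b$, and $O_j=-\kappa b$ unless $j$ is short.

If $O_1+\dots+O_r>0$, more than half of these indices are short. For each $j$, at least $(r-1)/2$ of the other indices are then short. That event is independent of $O_j$, and has probability at most $2^{r-1}16^{-(r-1)/2}=2^{1-r}$. Therefore
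$$\mathbb E(O_1+\dots+O_r)_+\le r2^{1-r}\psi\le\psi.$$
A convex function on $[0,1]^J$ is maximized at a vertex, so $\mathbb E(\sum_jy_jO_j)_+\le\psi$ for all $y\in[0,1]^J$. For all $y\ge0$, this expectation is also at most $\psi\sum_jy_j$.

Condition on $D$. Put $\pi'=\min(\pi,\Lambda/m)$ and $y_j=m\pi'\pi_j/\Lambda$, with $y_j=0$ where $\Lambda=0$. Then $y_j\le\pi_j$ and $\sum_jy_j=m\pi'/b$, so
$$R_J=\Big(k\pi-\sum_jT_j\pi_j\Big)_+\le k(\pi-\pi')+\Big(\sum_jy_jO_j\Big)_+.$$
Take expectations and integrate against $\mu$. On $\mathcal C$, the first term contributes at most $k\Delta$. The second contributes at most $\psi m/b$, and also at most $\psi d$ when $d<\infty$. This bounds $\mathbb E[|\zeta|\mid D]$ and proves the first claim.

For (3), let $N\sim\mathrm{Poi}(\kappa b)$. Then $\psi\le\mathbb E\binom N{b+1}=(\kappa b)^{b+1}/(b+1)!\le\kappa(e\kappa)^b$. The second bound follows from $\Pr(N=b+i)\le\kappa^{i-1}\Pr(N=b+1)$ for $i\ge1$. ∎

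**Lemma 3 (Adaptive Hoeffding Inequality).** *For bounded measurable $h$, the variable $\bar h=\mathbb E[h(\eta)\mid D]$ satisfies*
$$\mathbb Ee^{\bar h/(2\kappa)}\le\big(\mathbb Ee^{h(\eta)}\big)^{1/(2\kappa)},\qquad \operatorname{Var}(\bar h)\le2\kappa\operatorname{Var}(h(\eta)).$$

*Proof.* Put $\Phi_j=\log\mathbb E[e^{h(\eta)}\mid\mathcal G_j]$ and $K_j=\mathbb E[\Phi_j\mid\mathcal F_j]$. We show that $e^{K_j/(2\kappa)}$ is a supermartingale.

Condition on $\mathcal F_{j-1}$. Let $S_1,\dots,S_b$ be batch $j$, and let $\omega$ collect the times assigned in batches $1,\dots,j$. Then $\omega$ is independent of the samples.

By Lemma 1, $\Phi_j$ is a function of $(\xi_j,R_j)$. The function $R_j$ does not depend on batch $j$'s samples. Thus, for fixed $\omega$, the variable $\Phi_j$ depends only on those $S_i$ whose times satisfy $\tau_i\le2\kappa b$. By symmetry,
$$\Pr(\tau_i\le2\kappa b)=b^{-1}\mathbb E\min\{b,\mathrm{Poi}(2\kappa b)\}\le2\kappa.$$

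Define $\phi_i=\log\mathbb E[e^{\Phi_j}\mid\omega,S_1,\dots,S_i]$ and $\ell_i=\phi_i-\phi_{i-1}$. Then $\mathbb E_{S_i}e^{\ell_i}=1$, and $\ell_i=0$ unless $\tau_i\le2\kappa b$.

Restrict the law of $\omega$ to that event, divide it by $2\kappa$, and assign the remaining mass to the value $\ell_i=0$. Jensen's inequality for this probability measure gives
$$\exp\Big(\frac{\mathbb E_\omega\ell_i}{2\kappa}\Big)\le1+\frac{\mathbb E_\omega[e^{\ell_i}-1]}{2\kappa}.$$
The right side has mean one over $S_i$. Since $K_j=\mathbb E_\omega\phi_0+\sum_i\mathbb E_\omega\ell_i$, integrating out $S_b,\dots,S_1$ yields
$$\mathbb E[e^{K_j/(2\kappa)}\mid\mathcal F_{j-1}]\le e^{\mathbb E_\omega\phi_0/(2\kappa)}\le e^{K_{j-1}/(2\kappa)}.$$
The last step is Jensen's inequality, since $e^{\Phi_{j-1}}$ is the mean of $e^{\phi_0}$ over batch $j$'s times.

Now $K_0=\log\mathbb Ee^{h(\eta)}$ and $K_J\ge\bar h$, which proves the first claim. For the second, apply the first to $t(h-\mathbb Eh)$ and compare the $t^2$ terms as $t\to0$. ∎

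## C Estimation Error Analysis

**Theorem 1 (Upper Bound).** *Under Assumption 1, for every adaptive design, every $F$ and $\hat f$, and all $1\le B,M\le\infty$,*
$$\mathbb E\big[(\hat L_\delta-L)^21_{\mathcal C}\big]\lesssim\alpha^2\kappa+\min(\alpha^2\delta,\delta^2)+\beta\alpha_0+\alpha_0^2+\frac{\alpha+\alpha_0}M+\frac{\alpha^2+\delta}B.$$

**Remark 1.** The estimate does not use $\alpha$, $\beta$ or $\alpha_0$. The last term is absorbed by the first once $B\ge1/(\alpha^2\kappa)$.

We first isolate the effect of the pilot error $e_0=\hat f-f_0$.

**Lemma 4 (Pilot Error).** *Let $\mathsf A$ average over pairs $(\chi,g)$, where $\chi\in[0,2]$ and $g$ is a function with $|g|\le1$. Suppose these pairs and $e_0$ are jointly independent of the held-out points. Suppose that for some $\epsilon\le3$ and every bounded functional $u$,*
$$\mathbb E\,\mathsf A[\chi u(g)]=\mathbb E_\pi u(F-f_0),\qquad \operatorname{Var}(\mathsf A[\chi u(g)])\le\epsilon\,\mathbb E_\pi u(F-f_0)^2. \tag{4}$$
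*Then, whatever the dependence between $e_0$ and the pairs,*
$$\mathbb E\big(\mathsf A[\chi\|g-e_0\|_M^2]-L\big)^2\lesssim\epsilon\alpha^2+\beta\alpha_0+\alpha_0^2+(\alpha+\alpha_0)/M.$$

*Proof.* Put $g_0=\mathbb E_\pi F-f_0$, $H=\mathsf A[\chi\|g\|_M^2]$ and $V=\mathsf A[\chi g]-g_0$. The error equals
$$(H-L)-2\langle g_0,e_0\rangle_M-2\langle V,e_0\rangle_M+\mathsf A[\chi]\,\|e_0\|_M^2. \tag{5}$$
With the held-out points fixed, let $L_M=\mathbb E_\pi\|F-f_0\|_M^2$ and $a_M=\mathbb E_\pi\|F-f_0\|_M^4$. Any fixed function $y$ with $|y|\le1$ satisfies $\mathbb E\|y\|_M^4\le\|y\|^4+\|y\|^2/M$. Hence
$$\mathbb Ea_M\le\alpha^2+\alpha/M,\qquad \mathbb E\|e_0\|_M^4\le\alpha_0^2+\alpha_0/M. \tag{6}$$
This handles the last term of (5).

For the first term, $L_M$ is an average of $M$ i.i.d. variables in $[0,1]$ with mean $L$. So (4) gives $\mathbb E(H-L)^2\le\epsilon\,\mathbb Ea_M+L/M$.

For the second term, conditioning on $e_0$ gives $\mathbb E\langle g_0,e_0\rangle_M^2\le\beta\alpha_0+\beta/M$.

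For the third term, we bound the fourth moment of $V$. By Jensen's inequality,
$$\|V\|_M^2\le4H+2L_M\le6L_M+4|H-L_M|.$$
Multiply by $\|V\|_M^2$ and use $4xy\le x^2/2+8y^2$ to obtain
$$\|V\|_M^4\le12L_M\|V\|_M^2+16(H-L_M)^2.$$
Condition on the held-out points. Applying (4) at each of them bounds the mean of $\|V\|_M^2$ by $\epsilon L_M$. The mean of $(H-L_M)^2$ is at most $\epsilon a_M$. Since $L_M^2\le a_M$, we get $\mathbb E\|V\|_M^4\le28\epsilon\,\mathbb Ea_M$.

The result follows from (6) and $2\langle V,e_0\rangle_M^2\le\|V\|_M^4+\|e_0\|_M^4$. ∎

*Proof of Theorem 1.* If $\kappa>1/32$, the squared error is $L^2\le32\alpha^2\kappa$. Otherwise the proof has two parts. We first analyze an ideal average based on $\eta$, and then compare it with $\hat L_\delta$.

**(Part I) The ideal average.** Complete each replicate independently as in Appendix B. Put $\chi=1\{|\eta|\ge k\}/p$. Let $g$ be $F-f_0$ evaluated on a uniform $k$-subset of $\eta$, with $g=0$ if $\chi=0$. When $\eta=\xi$, use the same subset as the actual replicate. Set $v^*=\chi\|g-e_0\|_M^2$.

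Given their number, the points of $\eta$ are i.i.d. from $P_\pi$. This gives the first identity in (4). The replicates are i.i.d. given $D$. So Lemma 3, applied to $h(\eta)=\mathbb E[\chi u(g)\mid\eta]$, gives
$$\operatorname{Var}(\mathsf A[\chi u(g)])\le(2\kappa+1/B)\,\mathbb E[\chi^2u(g)^2].$$
Thus (4) holds with $\epsilon=4\kappa+2/B$, and Lemma 4 bounds $\mathbb E(\mathsf Av^*-L)^2$ as required.

**(Part II) Trimming.** Let $\varphi$ be the fraction of replicates with $\eta\ne\xi$. On $\mathcal C$, Lemma 2 gives $\mathbb E[(\varphi-\delta)_+^2\mid D]\le\operatorname{Var}(\varphi\mid D)\le\delta/B$.

The supremum in (2) can be restricted to $t\le2$. For such $t$,
$$|\mathsf A[v\wedge t]-\mathsf A[v^*\wedge t]|\le\varphi t\le\delta t+2(\varphi-\delta)_+.$$
For every $\varepsilon\ge\delta$, it follows that
$$\mathrm{Trim}_{\varepsilon+\delta}(v^*)-2(\varphi-\delta)_+\le\hat L_\varepsilon\le\mathrm{Trim}_{\varepsilon-\delta}(v^*)+2(\varphi-\delta)_+. \tag{7}$$
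Take $\varepsilon=\delta$. The quantile form of (2), the Cauchy–Schwarz inequality and $v^*\le2$ give
$$|\hat L_\delta-\mathsf Av^*|\le\min\Big\{\sqrt{2\delta\,\mathsf A[(v^*)^2]},\ 4\delta\Big\}+2(\varphi-\delta)_+.$$
By (6), $\mathbb E(v^*)^2\lesssim\alpha^2+\alpha_0^2+(\alpha+\alpha_0)/M$. Squaring, taking expectations on $\mathcal C$ and using $\delta\le1$ completes the proof. ∎

**Corollary 1 (Ordinary Rejection Sampling).** *Let the log be i.i.d., and accept each sample with probability $\pi(S)/(\rho_{\max}\pi_1(S))$. The estimate of Chandak et al. averages $\|F-\hat f\|_M^2$ over $B$ uniform $k$-subsets of the $N'$ accepted samples, and is zero if $N'<k$. Its mean squared error is at most a constant times*
$$\alpha^2\Big(\frac{k\rho_{\max}}n+\frac1B\Big)+\beta\alpha_0+\alpha_0^2+\frac{\alpha+\alpha_0}M.$$

*Proof.* Put $m=n/\rho_{\max}$. If $\kappa>1/32$, use $\|F-\hat f\|_M^2\le2\|F-f_0\|_M^2+2\|e_0\|_M^2$ and (6).

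Otherwise, the Chernoff bound gives $p'=\Pr(N'\ge k)\ge1-e^{-m/8}\ge1-8\kappa\ge3/4$. Put $\chi=1\{N'\ge k\}/p'$. Given $N'\ge k$, the average of $u(F-f_0)$ over the subsets has variance at most $(k/N'+1/B)\,\mathbb E_\pi u^2$, by the U-statistic variance bound of Hoeffding (1948). Also,
$$\mathbb E[1\{N'\ge k\}\,k/N']\le2k\,\mathbb E(N'+1)^{-1}\le2\kappa,\qquad \operatorname{Var}\chi\lesssim\kappa.$$
Thus (4) holds with $\epsilon\lesssim\kappa+1/B$. It also holds with $\epsilon=2$, because $\chi\le2$. The estimate equals $p'\,\mathsf A[\chi\|g-e_0\|_M^2]$, so Lemma 4 and $(1-p')L\le8\kappa\alpha$ finish the proof. ∎

## D Lower Bounds

**Theorem 2 (Minimax Optimality).** *Fix $k,b,J,M\ge1$, $1\le m\le n=Jb$, $d\ge2$, $\Delta\in[0,1]$ and $0\le\alpha_0\le\beta\le\alpha\le1/4$. There exist a target policy on at most $d$ instruments, a non-adaptive design satisfying $\mathcal C$, an estimator $F$, a pilot, and a finite family of models and evaluation laws with the following properties.*

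*Throughout the family, Assumption 1 holds and the three scales are at most $\alpha$, $\beta$ and $\alpha_0$. Every estimate $\tilde L$ based on the log and the held-out points, even with full knowledge of $F$, satisfies*
$$\max_{\rm family}\mathbb E(\tilde L-L)^2\gtrsim\min\Big\{\alpha^2,\ \alpha^2\kappa+\min(\alpha^2\delta,\delta^2)+\beta\alpha_0+\frac\alpha M\Big\}.$$
*Moreover, the bound $c\,\alpha^2\min(1,\kappa)$ can be obtained with an unbiased $F$ satisfying (S1) with $\sigma^2=k\alpha$.*

**Remark 2.** In this range, Theorem 1 with $B=\infty$ matches the second entry of the minimum. The estimate zero matches the first.

*Proof.* It suffices to give one construction for each term, capped at $\alpha^2$, and then select the largest.

We use Le Cam's bound (Tsybakov, 2009, Chapter 2). Suppose two models, or two mixtures of models, have target values $L_0$ and $L_1$. If their observation laws are within Kullback–Leibler divergence $2$, then the maximum risk is at least $c(L_0-L_1)^2$.

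In every construction $\hat f=0$, and the covariates include an independent uniform sign $W$. Unless stated otherwise, $Y=f_0=0$, the evaluation law is fixed, and $F$ outputs a constant function.

**(Part I) The sampling term.** Let $\pi$ be uniform on $\{1,2\}$, and let every logging policy choose $Z=1$ with probability $m/(2n)$. Under $Z=2$, set $A=1$. Under $Z=1$, let $A$ be Bernoulli$(\frac12+\theta)$, where $\theta=0$ or $\theta=1/(4\sqrt{\max(k,m)})$. The divergence between the logs is at most $2m\theta^2\le1/8$.

Put $u=k^{-1/2}$, $V_i=1\{Z_i=1\}(2A_i-1)$ and $y=\frac u2\sum_iV_i$. Define
$$F=\frac{\sqrt\alpha}5\sin\Big(u\sum_iW_i\Big)(\cos y+\sin y).$$
Then $\mathbb E_\pi F=0$ and $F^2\le\alpha$. Replacing one sample changes $F$ by at most $\sqrt{\alpha/k}$, which is (S1) with $\sigma^2=k\alpha$.

With $z=\mathbb E_\pi e^{\mathrm iuV_1}=\cos^2(u/2)+\mathrm i\theta\sin u$, independence gives
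$$L=\frac\alpha{50}\big(1-\cos^k(2u)\big)\big(1+\operatorname{Im}z^k\big).$$
Here $\cos^k(2u)\le e^{-2}$ and $|z|^k\ge3/4$. Also $k\arg z=k\arctan(2\theta\tan(u/2))$ lies in $[\theta\sqrt k/2,\,2\theta\sqrt k]\subset[0,\frac12]$. So the two values of $L$ differ by at least $c\alpha\sqrt{\min(1,\kappa)}$.

**(Part II) The shortfall term.** Suppose two mixtures of models give the same law to the log. Suppose also that a symmetric event $\mathcal E$, not involving the signs, has $P_\pi^k$-probability $0$ throughout the first mixture and $\phi>0$ throughout the second. Take
$$F=\tfrac12\min(1,\alpha/\sqrt\phi)^{1/2}\,1_{\mathcal E}\prod_iW_i.$$
This estimator is unbiased, and $\mathbb E_\pi F^4\le\alpha^2$. The two values of $L$ are $0$ and $\frac14\min(\phi,\alpha\sqrt\phi)$, which gives the lower bound $c\min(\phi^2,\alpha^2\phi)$. It remains to obtain $\phi\gtrsim\min(1,k\Delta)$ and, separately, $\phi\gtrsim\min(1,d_*\psi)$.

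*Uncovered mass.* Let $\pi(1)=\Delta$ and $\pi(2)=1-\Delta$. Log only instrument 2, which produces a special treatment $\star$. In model $i\in\{0,1\}$, instrument 1 produces $A=i$. The event that some sample has $A=1$ gives $\phi=1-(1-\Delta)^k\gtrsim\min(1,k\Delta)$.

*Small batches.* By Part I, we may assume $\kappa\le1/32$ and $d_*\psi>30\kappa$. Then (3) gives $d_*(e\kappa)^b>30$, so $d_*>30$. Since $d_*(e\kappa)^b\le ek\,10^{1-b}$, we also have $k\ge10^b\ge2b(b+1)$.

Take $r=\lfloor d_*\rfloor-1$ rare instruments. Each has target probability $b/m$ and occupies one entire batch. One further instrument receives the remaining target mass and the remaining batches, and produces the treatment $\star$. Coverage holds because $n-rb\ge m-rb$.

Let $q\ge(b+1)^2$ be prime, and include a covariate $X'$ uniform on $\mathbb F_q$. In mixture $i\in\{0,1\}$, rare instrument $z$ produces
$$A=i(X')^b+p_z(X'),$$
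where the $p_z$ are independent uniform polynomials of degree less than $b$. Such a polynomial takes independent uniform values at any set of at most $b$ distinct points. Thus the log has the same law under both mixtures.

Let $\mathcal E$ be the event that, for some rare instrument, the observed pairs $(X',A)$ fit no polynomial of degree less than $b$. In mixture 0 it is impossible. In mixture 1 it occurs exactly when some rare instrument appears with $b+1$ distinct values of $X'$, so its probability $\phi$ does not depend on the polynomials.

Put $p_1=\Pr(\mathrm{Bin}(k,b/m)>b)$. Multinomial counts satisfy $\Pr(N_z\le b\text{ for all rare }z)\le\prod_z\Pr(N_z\le b)$ (Mallows, 1968). Any $b+1$ independent draws of $X'$ are distinct with probability at least $\frac12$. Hence $\phi\ge\frac12(1-e^{-rp_1})$.

Finally, $k\ge2b(b+1)$, $b/m\le1/30$ and (3) give
$$p_1\ge\binom k{b+1}\Big(\frac bm\Big)^{b+1}\Big(1-\frac bm\Big)^k\ge\frac34\,\frac{(\kappa b)^{b+1}}{(b+1)!}\,e^{-\kappa b-\kappa^2b^2/k}\ge\frac\psi2.$$
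Since $r\ge d_*/2$, we obtain $\phi\gtrsim\min(1,d_*\psi)$.

**(Part III) The pilot and held-out terms.** Use two instruments, uniform policies and $A=Z-1$.

For the pilot term, let $F\equiv\sqrt\beta/2$ and $Y=f_0+U$, with $U\sim N(0,n)$ independent of everything else. Let $f_0$ be $0$ or $-\sqrt{\alpha_0}/2$. The constraints hold and the divergence is $\alpha_0/8$. The values of $L$ differ by at least $\sqrt{\beta\alpha_0}/2$.

For the held-out term, let $F(x,a)=\frac a2\prod_iW_i$. Let the evaluation law give $A=1$ probability $\alpha$ or $\alpha(1+t)$, where $t=\min\{1,(M\alpha)^{-1/2}\}$. The constraints hold and the divergence is at most $M\alpha t^2/(1-\alpha)\le4/3$. The values of $L$ differ by $\alpha t/4$, which gives $c\min(\alpha^2,\alpha/M)$. ∎

## E Policy Ordering Guarantees

**Theorem 3 (Policy Selection).** *Let $B=M=\infty$, $u\ge1$ and $\varepsilon=\delta+6\kappa u$. Outside an event of probability at most $3e^{-u}$, coverage implies*
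$$|\hat L_\varepsilon-L|\le C\big(\alpha\sqrt\varepsilon+\sqrt\alpha\,\|e_0\|+\|e_0\|^2\big). \tag{8}$$
*For a finite class $\Pi$ and $\gamma\in(0,1)$, take $u=\log(3|\Pi|/\gamma)$ and let $\alpha$ be the largest scale in the class. Outside an event of probability at most $\gamma$, if all policies in $\Pi$ are covered, the minimizer of $\hat L_\varepsilon$ has excess risk at most twice the right side of (8).*

*Proof.* If $\kappa>1/32$ or $\varepsilon\ge1$, then $\hat L_\varepsilon=0$ and (8) is immediate. Otherwise put $v^\circ=\chi\|g\|^2$, so that $\mathbb Ev^\circ=L$ and $\mathbb E(v^\circ)^2\le2\alpha^2$. We first bound the trimmed means of $v^\circ$. We may assume $\alpha>0$ for this step, since otherwise they vanish.

Let $h$ be a function of an ideal replicate with $|h|\le1$. Lemma 3, Jensen's inequality, Markov's inequality and $e^x\le1+x+x^2$ give, with probability at least $1-e^{-u}$,
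$$\mathsf Ah\le\mathbb Eh+\mathbb Eh^2+2\kappa u.$$
Put $t_0=\alpha/\sqrt{\kappa u}$ and $t_1=\alpha/\sqrt\varepsilon$. Apply this bound to the three functions $1\{v^\circ>t_0\}$, $(v^\circ\wedge t_0)/t_0$ and $-(v^\circ\wedge t_1)/t_1$.

The first gives $\mathsf A[1\{v^\circ>t_0\}]\le6\kappa u=\varepsilon-\delta$. Since $v^\circ\wedge t\le v^\circ\wedge t_0+t\,1\{v^\circ>t_0\}$, the second then gives
$$\mathrm{Trim}_{\varepsilon-\delta}(v^\circ)\le\mathsf A[v^\circ\wedge t_0]\le L+4\alpha\sqrt{\kappa u}.$$
The third, together with $x\wedge t\ge x-x^2/(4t)$, gives
$$\mathrm{Trim}_{\varepsilon+\delta}(v^\circ)\ge\mathsf A[v^\circ\wedge t_1]-2\varepsilon t_1\ge L-5\alpha\sqrt\varepsilon.$$

Pointwise, $|\sqrt{v^*}-\sqrt{v^\circ}|\le\sqrt2\|e_0\|$. The same bound holds for the square roots of their quantile functions. By (2) and Minkowski's inequality, it also holds for the square roots of their trimmed means.

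On $\mathcal C$ we have $\varphi\le\delta$, so (7) yields (8). A union bound over $\Pi$ gives the final claim. ∎

## F Guarantees for Stable Estimators

**Theorem 4 (Evaluation at Any Sample Size).** *Let $M=\infty$, $\Delta=0$ and $k\ge2$, with no relation assumed between $k$ and $n$. If $F$ satisfies (S1) and (S2), then for every adaptive design,*
$$\mathbb E\big[(\hat L^{\rm boot}-L)^21_{\mathcal C}\big]\lesssim\frac{\sigma^4}{k^2}\Big(\frac1m+\frac1{k^2}\Big)+\beta^2.$$
*For $\sigma\le1$, every estimate has worst-case risk at least $c\sigma^4/(k^2m)$, even when $\beta=0$.*

**Remark 3.** Both conditions hold, with $\sigma$ independent of $k$, when $F$ is a fixed function of bounded sample moments with bounded first and second derivatives. An example is two-stage least squares on bounded data, smoothly clipped and smoothly modified near singular moment matrices. If the function equals $f_0$ at the population moments, then $\beta=O(k^{-2})$.

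*Proof.* We reduce the risk to the variance of an influence function, and then follow that function along a martingale path from $P=P_\pi$ to $\hat P$. Write $[s]$ for the point mass at $s$, and $\|\cdot\|_1$ for the total variation norm of a signed measure.

**(Part I) Reduction to influence functions.** For a probability measure $Q$, put $\Psi(Q)=\int F\,dQ^{\otimes k}$. Fix $s_0\in\mathcal S$ and define
$$I_Q(s)=\Psi'(Q)\big([s]-[s_0]\big),\qquad \mathcal V(Q)=\int\|I_Q\|^2\,dQ-\Big\|\int I_Q\,dQ\Big\|^2.$$
By (S1), $\|I_Q(s)\|\le\sigma$, so $0\le\mathcal V\le\sigma^2$. For signed measures $\nu,\nu'$ of total mass zero, (S2) gives
$$\|\Psi''(Q)(\nu,\nu')\|=k(k-1)\Big\|\int F\,d(\nu\otimes\nu'\otimes Q^{\otimes(k-2)})\Big\|\le\frac\sigma4\|\nu\|_1\|\nu'\|_1. \tag{9}$$
In particular, $I_Q(s)$ is $\sigma$-Lipschitz in $Q$.

In the Hoeffding decomposition of $F$ under $Q^{\otimes k}$, the first-order terms have total variance $\mathcal V(Q)/k$. Let $\mathbb E_i$ integrate out sample $i$. The remaining terms have total variance at most
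$$\binom k2\mathbb E\|(1-\mathbb E_1)(1-\mathbb E_2)F\|^2\le\frac{\sigma^2}{k^2}.$$
Since $L$ is the variance of $F$ plus $\beta$, it suffices to prove
$$\mathbb E[(\mathcal V(\hat P)-\mathcal V(P))^21_{\mathcal C}]\lesssim\sigma^4/m, \tag{10}$$
where $\mathcal V(\hat P)=0$ if all weights vanish. We may assume $m\ge4$.

**(Part II) A martingale path.** Let $\mathcal H_t$ be the history after $t$ samples. Define
$$\lambda_t=\frac{r_t[S_t]-w_t\mu}m,\qquad P_t=P+\sum_{i\le t}\lambda_i,\qquad c_t=P_t(\mathcal S).$$
The $\lambda_t$ are martingale differences, and $P_t\ge0$ because $\sum_iw_i\le m\pi$. On $\mathcal C$ we have $\sum_iw_i=m\pi$ almost everywhere, so $P_n=m^{-1}\sum_tr_t[S_t]$.

Put $\bar w_t=\int w_t\,d\mu=\mathbb E[r_t\mid\mathcal H_{t-1}]$. Then $\sum_t\bar w_t\le m$, so $\operatorname{Var}(c_n)\le1/m$. Let $T$ be the first time that $|c_t-1|>\frac12$. The maximal inequality gives $\Pr(T\le n)\le4/m$.

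Up to time $T$ we have $c_t\in[\frac14,\frac74]$, and hence $\sum_{i\le t}r_i\le7m/4$. It follows that
$$\sum_{t\le T\wedge n}\|\lambda_t\|_1^2\le\frac2{m^2}\sum_{t\le T\wedge n}(r_t+\bar w_t)\le\frac6m.$$
Set $Q_t=P_{t\wedge T}/c_{t\wedge T}$. For $t\le T$,
$$Q_t-Q_{t-1}=\big(\lambda_t-\lambda_t(\mathcal S)Q_{t-1}\big)/c_t.$$
Replacing $c_t$ by $c_{t-1}$ makes this a martingale difference, and changes it by $O(\|\lambda_t\|_1^2)$.

Let $G$ be a Hilbert-valued polynomial in $Q$, whose first and second derivatives in mass-zero directions are bounded by $C_1$ and $C_2$. By Taylor's formula, each increment of $G(Q_t)$ is a martingale difference of norm $O(C_1\|\lambda_t\|_1)$, plus a remainder of norm $O((C_1+C_2)\|\lambda_t\|_1^2)$. Doob's inequality gives
$$\mathbb E\Big[\max_{t'\ge t}\|G(Q_{t'})-G(Q_t)\|^2\ \Big|\ \mathcal H_t\Big]\lesssim\frac{C_1^2}m+\frac{C_2^2}{m^2}. \tag{11}$$
This remains true when $G$ is chosen using $\mathcal H_t$.

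**(Part III) Smoothing the influence function.** We cannot apply (11) directly to $I_Q(s)$, because (S1) and (S2) do not bound its second derivative uniformly in $k$. Instead, with $u=m^{-1/2}$, put
$$G_s(Q)=\frac{\Psi((1-u)Q+u[s])-\Psi((1-u)Q+u[s_0])}u=\int_0^1I_{(1-u)Q+u(y[s]+(1-y)[s_0])}(s)\,dy.$$
The integral form shows that $\|G_s(Q)-I_Q(s)\|\le2\sigma u$, and that we may take $C_1=\sigma$. The difference form and (9) allow $C_2=\sigma/u$. So (11) gives, for every $\mathcal H_t$-measurable $s$,
$$\mathbb E\Big[\max_{t'\ge t}\|I_{Q_{t'}}(s)-I_{Q_t}(s)\|^2\ \Big|\ \mathcal H_t\Big]\lesssim\frac{\sigma^2}m. \tag{12}$$

**(Part IV) Evaluation at the logged points.** At the point $S_t$, write
$$I_{Q_n}-I_P=(I_{Q_n}-I_{Q_t})+(I_{Q_t}-I_{Q_{t-1}})+(I_{Q_{t-1}}-I_P).$$
By (12), the first term has conditional mean square $O(\sigma^2/m)$ given $\mathcal H_t$. The second has norm $O(\sigma/m)$. For the third, (12) at time zero gives
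$$\mathbb E\sum_tr_t\|I_{Q_{t-1}}(S_t)-I_P(S_t)\|^2=\mathbb E\int\sum_tw_t\|I_{Q_{t-1}}-I_P\|^2\,d\mu\le m\int\mathbb E\max_t\|I_{Q_t}-I_P\|^2\,dP\lesssim\sigma^2.$$
Since $\mathbb E\sum_tr_t\le m$, we conclude that $\mathbb E\sum_tr_t\|I_{Q_n}(S_t)-I_P(S_t)\|^2\lesssim\sigma^2$.

On $\mathcal C'=\mathcal C\cap\{T>n\}$, we have $Q_n=\hat P$ and $\sum_tr_t\ge m/2$. Therefore
$$\mathbb E\Big[1_{\mathcal C'}\int\|I_{\hat P}-I_P\|^2\,d\hat P\Big]\lesssim\frac{\sigma^2}m.$$
The variances of $I_{\hat P}$ and $I_P$ under $\hat P$ differ by at most $2\sigma$ times the square root of this integral. The variances of $I_P$ under $Q_n$ and under $P$ differ by $O(\sigma^2/\sqrt m)$ in $L^2$, by (11) applied to the linear functionals $\int I_P\,dQ$ and $\int\|I_P\|^2\,dQ$. The event $\{T\le n\}$ contributes at most $4\sigma^4/m$. This proves (10).

**(Part V) Lower bound.** Use the two models from Part I of Theorem 2, now with $\theta\in\{0,1/(4\sqrt m)\}$. Take
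$$F=\frac\sigma{2k}\sum_iW_iA_i\,1\{Z_i=1\}.$$
This estimator is unbiased and satisfies Assumption 1, (S1) and (S2). Its risk is $L=\sigma^2(\frac12+\theta)/(8k)$. The divergence between the logs is at most $1/8$, so Le Cam's bound gives $c\sigma^4/(k^2m)$. ∎
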